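# A Short Proof of the Strong Lottery Ticket Hypothesis for Multi-Head Attention Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis (SLTH) asserts that pruning alone can turn a large random network into an accurate one. Otsuka et al. (2026) established it for multi-head attention (MHA), with hidden dimensions that exceed the input dimension by a logarithmic factor. Their proof imports its hardest step, the random subset-sum theorem, whose existing proofs use martingale concentration or a two-phase stopping-time analysis. We give a short proof of their MHA theorem that includes this step. As hidden units are revealed one at a time, the odds against a number being approximable shrink in expectation by a factor of $11/12$, so one application of Markov's inequality suffices. We obtain the original bounds on the hidden dimensions, with an explicit constant.

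## 1 Introduction

The *lottery ticket hypothesis* (Frankle and Carbin 2019) says that a large network contains a sparse subnetwork that can be trained to the same accuracy. Its *strong* form (Ramanujan et al. 2020; Malach et al. 2020) dispenses with training: a random *source network* already contains a subnetwork, called a *strong lottery ticket* (SLT), that approximates a given *target network*.

For fully-connected networks, logarithmic overparameterization is enough (Pensia et al. 2020). Otsuka et al. (2026) carried this result over to attention. They used the fact that a head depends on its four weight matrices only through two matrix products. After suitable pruning, each entry of these products is a subset sum of random numbers.

At that point their argument invokes the random subset-sum theorem of Lueker (1998). A statement of this kind cannot be avoided. With one head, one token, and scalar input and output, their theorem itself says that $O(\log(1/\epsilon))$ random products have a subset sum within $\epsilon$ of a given number. Simplifying the whole proof therefore comes down to one question: *is there a direct reason why logarithmically many random weights suffice?*

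We give such a reason, and use it to prove the following result from scratch.

**Theorem 1 (informal; Otsuka et al. 2026).** *With high probability, a random MHA with $H$ heads, input and output dimension $d$, and hidden dimension $O(d\log(H\alpha d/\epsilon))$ can be pruned to approximate any norm-bounded target MHA within $\epsilon$, on sequences of any length whose tokens have norm at most $\alpha$.*

The key idea is the choice of the quantity to track. Let $p$ be the fraction of an interval that the current subset sums approximate. One more random weight increases $p$ by an amount of order $p(1-p)$ on average. Thus $p$ grows geometrically at first, and $1-p$ decays geometrically later. The *odds* $(1-p)/p$ capture both regimes, and we show that their expectation contracts at every step. No concentration argument is then needed.

This paper makes two contributions:

- It replaces the random subset-sum theorem, and its transfer from uniform variables to products of weights, by a one-step inequality for the odds.
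- It derives the full MHA theorem from that inequality. The only probabilistic tools are Fubini's theorem, Markov's inequality and the union bound.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_{\max}$ is the largest absolute entry. For a $d\times d'$ matrix, $\|\mathbf W\|_{\max}\le\|\mathbf W\|\le\sqrt{dd'}\,\|\mathbf W\|_{\max}$. The entrywise product is $\odot$, the uniform law on $[a,b]$ is $U[a,b]$, and $|S|$ is the Lebesgue measure of $S\subseteq\mathbb R$. The empty sum counts as a subset sum.

## 2 Preliminaries

We recall the existing route to the theorem and then define the model.

### 2.1 Strong Lottery Ticket Hypothesis

The existing proof for MHAs has four stages.

1. With probability at least $1-\epsilon$, the subset sums of $O(\log(1/\epsilon))$ independent $U[-1,1]$ variables approximate every point of a fixed interval within $\epsilon$ (Lueker 1998).
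2. This result is transferred to laws with a uniform component (Lueker 1998, Corollary 3.3), such as the law of a product of two weights.
3. A block mask turns each entry of a product of two random matrices into a separate subset-sum problem (Pensia et al. 2020).
4. The projections of each head are merged in pairs, and the errors are propagated through the softmax (Otsuka et al. 2026).

Most of the work lies in the first stage. Lueker applies the Azuma–Hoeffding inequality after a nonlinear transformation of the covered fraction. The simplest proof we know of, by da Cunha et al. (2023), splits the process at the time when half of the interval is covered. Its first phase uses a reverse Markov inequality, a partition into geometric scales, domination by a sum of geometric variables, and Hoeffding's inequality. Its second phase has a separate estimate, and the two time bounds are then combined.

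Lemma 3 below replaces the first two stages. We keep the constructions of the last two stages and prove what we need of them.

### 2.2 Multi-head Attention Mechanisms

The input is a matrix $\mathbf X=[\mathbf x_1,\dots,\mathbf x_T]^\top\in\mathbb R^{T\times d_1}$, together with a nonzero attention mask $\mathbf a_i\in\{0,1\}^T$ for each token. For a row vector $\mathbf s\in\mathbb R^T$, the masked softmax is the probability vector with entries

$$
\sigma(\mathbf s;\mathbf a)_k=\frac{a_ke^{s_k}}{\sum_{l=1}^Ta_le^{s_l}}.
$$

An MHA (Vaswani et al. 2017) with $H$ heads, key dimension $d_{\mathrm K}$ and value dimension $d_{\mathrm V}$ computes

$$
\mathrm{Attn}(\mathbf x_i)=\sum_{j=1}^H\sigma\big(\mathbf x_i^\top\mathbf W_{\mathrm{QK}}^{(j)}\mathbf X^\top;\mathbf a_i\big)\,\mathbf X\,\mathbf W_{\mathrm{VO}}^{(j)},\tag{1}
$$

where the *merged matrices* are

$$
\mathbf W_{\mathrm{QK}}^{(j)}=d_{\mathrm K}^{-1/2}\,\mathbf W_{\mathrm Q}^{(j)}\mathbf W_{\mathrm K}^{(j)\top},\qquad
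\mathbf W_{\mathrm{VO}}^{(j)}=\mathbf W_{\mathrm V}^{(j)}\mathbf W_{\mathrm O}^{(j)}.
$$

Here $\mathbf W_{\mathrm Q}^{(j)},\mathbf W_{\mathrm K}^{(j)}\in\mathbb R^{d_1\times d_{\mathrm K}}$, $\mathbf W_{\mathrm V}^{(j)}\in\mathbb R^{d_1\times d_{\mathrm V}}$ and $\mathbf W_{\mathrm O}^{(j)}\in\mathbb R^{d_{\mathrm V}\times d_2}$ are the query, key, value and output projections.

## 3 Strong Lottery Ticket Hypothesis for Attention Mechanisms

We state the theorem and the three lemmas behind it. Appendix A contains the complete proofs, which rely on none of the cited results.

### 3.1 Setups

The setting is that of Otsuka et al. (2026). The target $\mathrm{Attn}_{\mathrm T}$ is an MHA of the form (1) whose $4H$ projections each have spectral norm at most $1$.

The source has the same $H$, $d_1$ and $d_2$, with key dimension $n_{\mathrm K}$ and value dimension $n_{\mathrm V}$. All its weights are independent. The entries of $\tilde{\mathbf W}_{\mathrm Q}^{(j)}$ and $\tilde{\mathbf W}_{\mathrm K}^{(j)}$ have law $U[-n_{\mathrm K}^{1/4},n_{\mathrm K}^{1/4}]$, and those of $\tilde{\mathbf W}_{\mathrm V}^{(j)}$ and $\tilde{\mathbf W}_{\mathrm O}^{(j)}$ have law $U[-1,1]$. Multiplying each projection entrywise by a binary pruning mask gives the pruned source $\mathrm{Attn}_{\mathrm S}$.

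The tokens satisfy $\|\mathbf x_i\|\le\alpha$. The original theorem assumes $\alpha\ge\max(\sqrt{d_1},\sqrt{d_2})$; we need only $\alpha\ge1$.

### 3.2 The Existence of SLTs Within an MHA

The following is Theorem 3 of Otsuka et al. (2026), with the quantifiers and the constant made explicit.

**Theorem 2.** *Let $0<\epsilon<1$ and $C=440$, and suppose that*

$$
n_{\mathrm K}\ge d_1C\log\frac{8H\alpha^3d_1^{3/2}}{\epsilon},\qquad
n_{\mathrm V}\ge d_1C\log\frac{2H\alpha d_1\sqrt{d_2}}{\epsilon}.
$$

*With probability at least $1-\epsilon$, every target admits pruning masks such that*

$$
\max_{i\in[T]}\|\mathrm{Attn}_{\mathrm S}(\mathbf x_i)-\mathrm{Attn}_{\mathrm T}(\mathbf x_i)\|\le\epsilon
$$

*for every length $T$, all attention masks, and all inputs with $\max_i\|\mathbf x_i\|\le\alpha$.*

We start with a single number. A path through one hidden unit contributes a product of two weights, so we work with such products directly.

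**Lemma 3.** *Let $z_1,\dots,z_m$ be independent, each distributed as the product of two independent $U[-1,1]$ variables, and let $0<\delta\le1/4$. With probability at least $1-e^{-m/12}/(8\delta^2)$, every point of $[-1/4,1/4]$ is within $2\delta$ of a subset sum of $z_1,\dots,z_m$.*

The interval is short enough that the density of $z_t$ is at least $1/3$ at every difference of two of its points. The proof uses nothing else about the law, so no reduction to uniform variables is needed.

To pass to matrices, we give each input coordinate four private groups of hidden units. Each group supplies a quarter of every target entry in the corresponding row.

**Lemma 4.** *Let $0<\eta\le1/2$ and $n\ge440\,d\log(1/\eta)$. Let all entries of $\mathbf U\in\mathbb R^{d\times n}$ and $\mathbf V\in\mathbb R^{n\times d'}$ be independent with law $U[-1,1]$. With probability at least $1-dd'\eta^2$, every $\mathbf W\in[-1,1]^{d\times d'}$ admits binary masks $\mathbf M,\mathbf N$ with*

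$$
\|\mathbf W-(\mathbf U\odot\mathbf M)(\mathbf V\odot\mathbf N)\|_{\max}\le\eta.
$$

Finally, we measure the change in the attention probabilities in the $\ell_1$ norm, which keeps the length $T$ out of the estimate.

**Lemma 5.** *For all $\mathbf s,\mathbf s'\in\mathbb R^T$ and every nonzero $\mathbf a\in\{0,1\}^T$,*

$$
\|\sigma(\mathbf s;\mathbf a)-\sigma(\mathbf s';\mathbf a)\|_1\le4\|\mathbf s-\mathbf s'\|_{\max}.
$$

**Proof Sketch of Theorem 2:** Lemma 4 approximates both merged matrices of every head. By Lemma 5, the query–key error changes the output of a head by at most $\epsilon/(2H)$. The value–output error acts on a convex combination of tokens and contributes at most as much. Summing over the heads gives the theorem; see Appendix A.4.

## 4 Related Work

**Strong Lottery Tickets:** Malach et al. (2020) proved the SLTH with polynomial overparameterization. Orseau et al. (2020) obtained logarithmic dependence on the accuracy with a hyperbolic initialization, and Pensia et al. (2020) did so with a uniform one. The mask in Lemma 4 is the block mask of Pensia et al., which Otsuka et al. (2026) also use.

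**Random Subset Sums:** The closest predecessors of Lemma 3 are Lueker (1998) and da Cunha et al. (2023). From them we take the covered set restricted to an interval, its expected growth, the fact that it at most doubles, and the passage from small uncovered measure to approximation of every point. The idea of transforming the covered fraction is also Lueker's, and his transformation is a variant of the log-odds. Our addition is that the odds themselves contract in expectation, so that a first-moment bound already gives an exponentially small failure probability. Variants of the subset-sum theorem allow perturbed weights (Xiong et al. 2023) or quantized weights (Kumar and Natale 2026).

**Attention Mechanisms:** The merged matrices in (1) appear in Elhage et al. (2021), and their use for pruning is due to Otsuka et al. (2026). Those authors also combine the MHA theorem with results for fully-connected layers to treat transformers without normalization, a deduction we do not revisit. Lemma 5 is known, with better constants (Edelman et al. 2022; Lee 2026). Our proof of it is a one-sided form of the ratio estimate of Otsuka et al.

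## 5 Conclusion

We gave a self-contained proof that a random MHA with logarithmic overparameterization contains an SLT for every norm-bounded target. The logarithm comes from one fact: each additional hidden unit in a group reduces the expected odds against approximation by a constant factor. We did not optimize the constant. Like the original argument, ours proves that the masks exist and does not address how to find them efficiently.

## References

da Cunha, A.; d'Amore, F.; Giroire, F.; Lesfari, H.; Natale, E.; and Viennot, L. 2023. Revisiting the random subset sum problem. *ESA*, LIPIcs 274, 37:1–37:11. arXiv:2204.13929.

Edelman, B. L.; Goel, S.; Kakade, S.; and Zhang, C. 2022. Inductive biases and variable creation in self-attention mechanisms. *ICML*.

Elhage, N.; et al. 2021. A mathematical framework for transformer circuits. *Transformer Circuits Thread*.

Frankle, J.; and Carbin, M. 2019. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*.

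Kumar, A.; and Natale, E. 2026. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.

Lee, W. 2026. Compressible softmax-attended language under incompressible attention. arXiv:2604.04384.

Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1): 51–62.

Malach, E.; Yehudai, G.; Shalev-Shwartz, S.; and Shamir, O. 2020. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.

Orseau, L.; Hutter, M.; and Rivasplata, O. 2020. Logarithmic pruning is all you need. *NeurIPS*.

Otsuka, H.; Chijiwa, D.; Okoshi, Y.; Fujiki, D.; Takeuchi, S.; and Motomura, M. 2026. The strong lottery ticket hypothesis for multi-head attention mechanisms. *AAAI*, 40: 24639–24647. Theorem numbering follows arXiv:2511.04217.

Pensia, A.; Rajput, S.; Nagle, A.; Vishwakarma, H.; and Papailiopoulos, D. 2020. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*.

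Ramanujan, V.; Wortsman, M.; Kembhavi, A.; Farhadi, A.; and Rastegari, M. 2020. What's hidden in a randomly weighted neural network? *CVPR*.

Vaswani, A.; et al. 2017. Attention is all you need. *NeurIPS*.

Xiong, Z.; Liao, F.; and Kyrillidis, A. 2023. Strong lottery ticket hypothesis with $\varepsilon$-perturbation. *AISTATS*.

## A Proof of the Main Theorem

### A.1 Subset-Sum Approximation

*Proof of Lemma 3.* If the first factor of $z_t$ has absolute value $s$, then $z_t$ is conditionally uniform on $[-s,s]$. Hence the density $f$ of $z_t$ satisfies

$$
f(x)=\int_{|x|}^1\frac{ds}{2s}\ge\frac{\log2}{2}>\frac13\qquad\text{for }|x|\le\tfrac12.
$$

Let $I=[-1/4,1/4]$, and define the covered sets and their odds by

$$
S_0=[-\delta,\delta],\qquad S_t=I\cap\big(S_{t-1}\cup(S_{t-1}+z_t)\big),\qquad
\rho_t=\frac{|I\setminus S_t|}{|S_t|}=\frac1{2|S_t|}-1.
$$

By induction, every point of $S_t$ is within $\delta$ of a subset sum of $z_1,\dots,z_t$.

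Condition on $z_1,\dots,z_{t-1}$, and write $S=S_{t-1}$ and $g=|S_t|-|S|$. The new points lie in a translate of $S$, so $0\le g\le|S|$. A point $y\in I\setminus S$ is new exactly when $y-z_t\in S$, so Fubini's theorem gives

$$
\mathbb E[g]=\int_{I\setminus S}\int_Sf(y-x)\,dx\,dy\ge\frac{|S|\,|I\setminus S|}{3}.
$$

Under the same conditioning, these two facts yield

$$
\mathbb E[\rho_{t-1}-\rho_t]=\mathbb E\left[\frac{g}{2|S|\,(|S|+g)}\right]\ge\frac{\mathbb E[g]}{4|S|^2}\ge\frac{\rho_{t-1}}{12}.
$$

Removing the conditioning and iterating, we get $\mathbb E[\rho_m]\le(11/12)^m\rho_0\le e^{-m/12}/(4\delta)$.

Suppose some $w\in I$ is farther than $2\delta$ from every subset sum. Then $I\cap[w-\delta,w+\delta]$ is disjoint from $S_m$ and has length at least $\delta$. Since $|S_m|\le1/2$, this forces $\rho_m\ge2\delta$. By Markov's inequality, that event has probability at most $e^{-m/12}/(8\delta^2)$. ∎

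### A.2 Weight Approximation

*Proof of Lemma 4.* Put $m=\lfloor n/(4d)\rfloor$. Since $\eta\le1/2$, we have $m\ge110\log(1/\eta)-1\ge108\log(1/\eta)$, so $e^{-m/12}\le\eta^9$.

Choose disjoint sets $G_1,\dots,G_d\subseteq[n]$, each consisting of four groups of $m$ indices. Set $M_{rk}=1$ exactly when $k\in G_r$. The $(r,c)$ entry of the pruned product is then

$$
\sum_{k\in G_r}N_{kc}\,U_{rk}V_{kc}.\tag{2}
$$

Different entries involve disjoint sets of bits $N_{kc}$, so the bits can be chosen separately for each entry.

For each $(r,c)$ and each of the four groups in $G_r$, apply Lemma 3 with $\delta=\eta/8$ to the $m$ independent products $U_{rk}V_{kc}$ of that group. Each application fails with probability at most $8\eta^7$. Hence all of them succeed except with probability at most $32dd'\eta^7\le dd'\eta^2$.

On this event, given any $\mathbf W$, choose in each group a subset whose sum is within $\eta/4$ of $W_{rc}/4$. Then (2) is within $\eta$ of $W_{rc}$. ∎

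### A.3 Norm of the Softmax Difference

*Proof of Lemma 5.* Let $\mathbf p=\sigma(\mathbf s;\mathbf a)$, $\mathbf p'=\sigma(\mathbf s';\mathbf a)$ and $\theta=\|\mathbf s-\mathbf s'\|_{\max}$. The numerators and the denominator of the softmax each change by a factor in $[e^{-\theta},e^{\theta}]$, so $p'_k\ge e^{-2\theta}p_k\ge(1-2\theta)p_k$. Both vectors sum to $1$, and therefore

$$
\|\mathbf p-\mathbf p'\|_1=2\sum_k\max(p_k-p'_k,0)\le4\theta.\qquad∎
$$

### A.4 SLT Existence Within Attention Mechanisms

*Proof of Theorem 2.* We omit the head index $j$ when treating a single head.

**Step 1: Weight Merging.** The merged matrices of the target have spectral norm at most $1$, so their entries lie in $[-1,1]$. The pruned source has the form (1) with merged matrices

$$
\hat{\mathbf W}_{\mathrm{QK}}=\big(n_{\mathrm K}^{-1/4}\tilde{\mathbf W}_{\mathrm Q}\odot\mathbf M_{\mathrm Q}\big)\big(n_{\mathrm K}^{-1/4}\tilde{\mathbf W}_{\mathrm K}\odot\mathbf M_{\mathrm K}\big)^\top,\qquad
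\hat{\mathbf W}_{\mathrm{VO}}=\big(\tilde{\mathbf W}_{\mathrm V}\odot\mathbf M_{\mathrm V}\big)\big(\tilde{\mathbf W}_{\mathrm O}\odot\mathbf M_{\mathrm O}\big).
$$

Before masking, all four factors have independent $U[-1,1]$ entries.

**Step 2: Weight Approximation.** In every head, apply Lemma 4 to these two products with the respective accuracies

$$
\eta_{\mathrm K}=\frac{\epsilon}{8H\alpha^3d_1^{3/2}},\qquad\eta_{\mathrm V}=\frac{\epsilon}{2H\alpha d_1\sqrt{d_2}}.
$$

Both are at most $1/2$, and the hypotheses on $n_{\mathrm K}$ and $n_{\mathrm V}$ are exactly those the lemma requires. The total failure probability is at most

$$
Hd_1^2\eta_{\mathrm K}^2+Hd_1d_2\eta_{\mathrm V}^2\le\frac{\epsilon^2}{64}+\frac{\epsilon^2}{4}<\epsilon.
$$

Outside the failure event, every target admits masks such that, in every head,

$$
\|\mathbf W_{\mathrm{QK}}-\hat{\mathbf W}_{\mathrm{QK}}\|\le d_1\eta_{\mathrm K}\le\frac{\epsilon}{8H\alpha^3},\qquad
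\|\mathbf W_{\mathrm{VO}}-\hat{\mathbf W}_{\mathrm{VO}}\|\le\sqrt{d_1d_2}\,\eta_{\mathrm V}\le\frac{\epsilon}{2H\alpha}.
$$

These masks do not depend on the input.

**Step 3: Total Error Analysis.** Fix an input, a token $i$ and a head. Let $\mathbf p$ and $\hat{\mathbf p}$ be the softmax vectors of the target and the pruned source. Their $k$-th arguments differ by

$$
\big|\mathbf x_i^\top(\mathbf W_{\mathrm{QK}}-\hat{\mathbf W}_{\mathrm{QK}})\mathbf x_k\big|\le\frac{\epsilon}{8H\alpha},
$$

so Lemma 5 gives $\|\mathbf p-\hat{\mathbf p}\|_1\le\epsilon/(2H\alpha)$. Every row vector $\mathbf q$ satisfies $\|\mathbf q\mathbf X\|=\|\sum_kq_k\mathbf x_k\|\le\alpha\|\mathbf q\|_1$. Hence

$$
\begin{aligned}
\|\mathbf p\mathbf X\mathbf W_{\mathrm{VO}}-\hat{\mathbf p}\mathbf X\hat{\mathbf W}_{\mathrm{VO}}\|
&\le\|(\mathbf p-\hat{\mathbf p})\mathbf X\|\,\|\mathbf W_{\mathrm{VO}}\|+\|\hat{\mathbf p}\mathbf X\|\,\|\mathbf W_{\mathrm{VO}}-\hat{\mathbf W}_{\mathrm{VO}}\|\\
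&\le\alpha\cdot\frac{\epsilon}{2H\alpha}+\alpha\cdot\frac{\epsilon}{2H\alpha}=\frac{\epsilon}{H}.
\end{aligned}
$$

Summing over the $H$ heads gives $\|\mathrm{Attn}_{\mathrm S}(\mathbf x_i)-\mathrm{Attn}_{\mathrm T}(\mathbf x_i)\|\le\epsilon$ for every $i\in[T]$. ∎
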